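# Matching Sample Complexity Bounds and a Sublinear-Sample Algorithm for Separable Topic Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many documents are needed to estimate a separable topic matrix to a given element-wise accuracy, and we give a polynomial-time algorithm that needs no more. For a fixed number of topics and fixed conditioning, the upper and lower bounds agree up to a constant factor. They agree jointly in the vocabulary size $W$, the document length $N\ge2$, the accuracy, and the number and probability of the novel words. When novel words are plentiful but individually rare, constant accuracy takes $\Theta(N+W/\min\{\sqrt N,\log W\})$ tokens. Topics can therefore be learned from a corpus in which almost all of the vocabulary never occurs. The algorithm does not detect novel words. It locates the extreme points of the topic geometry by testing whether certain signed word distributions are nonnegative.

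## I. Introduction

A topic model explains a large collection of documents through a few word distributions that all the documents share. This paper asks how large the collection must be before those distributions can be recovered.

The $K\ge2$ topics are the columns $\beta^1,\dots,\beta^K$ of a column-stochastic $W\times K$ matrix $\beta$. Each of $M$ independent documents draws mixing weights $\theta^m$ from an unknown prior on the simplex, and then draws $N$ iid words from $\beta\theta^m$. The corpus thus has $MN$ tokens. The matrix $\beta$ is **separable** if each topic has a **novel word**, one that no other topic uses.

Ding, Ishwar and Saligrama [1] proved that a separable $\beta$ can be estimated to element-wise error $\epsilon$ with polynomial time and sample size, provided the prior satisfies an affine-independence condition. At fixed $N$, their estimation step asks for

$$M\ \gtrsim\ \frac{W^2K\log(W/\delta)}{N\gamma_a^2a_{\min}^2\eta^4\epsilon^2}.\tag{1}$$

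Here $\eta\le1/W$ is the smallest word frequency, $\delta$ is the failure probability, and $\gamma_a,a_{\min}$ describe the prior. Their detection step has a further requirement, involving a solid angle and a gap between novel and non-novel words. Later work reduced the number of tokens to nearly linear in $W$ when no word is too rare [5]–[7].

We replace (1) by the optimal bound. Suppose each topic has $s$ novel words of probability at least $\eta$. Put $L=\log W$ and $\ell=\log(eW/s)$, and define

$$S(\epsilon)=\frac1\eta\left(\frac{\ell^2}{\epsilon L}+\frac{\ell^4}{\epsilon^2L^3}\right),\qquad M_*=1+\frac{W}{N^{3/2}}+\frac{S(\epsilon)}{N}.\tag{2}$$

In informal terms, the result is the following.

**Theorem 1.** *For every $N\ge2$, a polynomial-time algorithm estimates each topic to Euclidean, hence element-wise, error $\epsilon$ with probability $1-\delta$ from $O(M_*\log(1/\delta))$ documents. The hidden factor is polynomial in $K$ and two condition numbers. Conversely, for $K\ge3$, every estimator needs $\Omega(M_*)$ documents to achieve element-wise error $\epsilon$.*

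The table compares token counts for $\eta\asymp1/W$, with $K$ and the conditioning fixed.

| Result | Tokens $MN$ | Setting |
|---|---|---|
| [1], estimation step | $O(W^6\log W/\epsilon^2)$ | fixed $N\ge2$ |
| [7] | $O(W\log^2M+W\log M/\epsilon^2)$ | $N\ge\log^3M$, $\log M\gtrsim\log W$, no word much rarer than $1/W$ |
| This paper, $s=1$ | $\Theta(N+W\log W/\epsilon^2)$ | all $N\ge2$ |
| This paper, $s\asymp W$ | $\Theta\big(N+\frac W{\sqrt N}+\frac W{\epsilon\log W}+\frac W{\epsilon^2\log^3W}\big)$ | all $N\ge2$ |

The last line can be $o(W)$. Most novel words are then absent from the corpus and cannot be listed. Nevertheless, the novel words collectively determine how the frequent words are divided among the topics, and this division can be estimated. Our guarantee needs no lower bound on the frequencies of other words, no solid angle and no gap. It also covers approximately novel words.

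Sec. II reviews earlier work. Sec. III gives the conditions and the noiseless geometry, and Sec. IV treats finite samples. Sec. V states the algorithm and the two halves of Theorem 1. All proofs are in the Appendix.

## II. Related Work

Separability entered nonnegative matrix factorization through [2], and the first polynomial-time topic estimators based on it are in [3], [4]. The $\ell_1$ rate $\sqrt{W/(MN)}$ was established up to logarithms for long documents in [5], [6].

The closest guarantee for rare novel words is due to Ke and Wang [7]. They treat deterministic mixing weights and bound the relative error of every row of $\beta$ by $O(\sqrt{W\log M/(MN)})$. This says more about rare words than an element-wise bound does, but it requires $MN\ge W\log^2M$. The thresholding method of [8] depends only weakly on $W$. It assumes decaying topic entries, a lower bound on $\sigma_{\min}(\beta)$, and novel words of frequency above $(MN)^{-1/2}$. For word pairs, [9] gives algorithms and lower bounds that are linear in $W$.

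Our tools come mostly from functional estimation and distribution testing. Carpentier, Delattre, Roquain and Verzelen [10] showed that the minimum of $W$ Gaussian means, attained $s\le W/2$ times, is estimable at the optimal rate $\ell^2/L^{3/2}$. This is the Gaussian counterpart of the second term of $S$. We borrow their strategy of inverting tests built from a function that is bounded on a half-line. The scale $W/\log W$ and the Chebyshev moment-matching method are familiar from support-size estimation [11], [12]. The term $W/N^{3/2}$ corresponds to the independence-testing threshold $MN\asymp W^{2/3}M^{1/3}$ [13], [14]. We adapt the hard instances of that literature, as well as the flattening step of [14].

Recovering mixture components from the nonnegativity of linear combinations is the principle behind [15]. Random projections are central to [1], and choosing them orthogonal to the vertices already found is due to [16]. Finite differences at random points are used in [17]. Our pivoting step combines the maximum-volume principle [18], barycentric spanners [19], and the use of the cut norm for sparse random matrices [20].

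## III. Quantitative Separability, Conditioning, and the Geometry of Labeled Words

**Notation:** $\beta_w$ is row $w$ of $\beta$, $e_k$ is a coordinate vector, and $\sigma_{\min}$ is the $K$-th singular value. Unmarked norms are Euclidean or spectral. The letter $C$ denotes absolute constants that may change from line to line. Running time counts arithmetic operations.

### A. Key Structural Property: Number and Weight of the Novel Words

**Definition 1 (Separability).** Let $1\le s\le W$ and $0<\eta\le1/W$. The matrix $\beta$ is *$(s,\eta)$-separable with leakage* $\xi\in[0,1]$ if, for each topic $k$, at least $s$ words $w$ satisfy
$$\beta_{wk}\ge\eta\quad\text{and}\quad\beta_{wl}\le\xi\beta_{wk}\ \text{ for all } l\ne k.$$

Leakage zero is exact separability. Positive leakage is approximate separability in the sense of [21].

### B. Conditions on the Mixing Weights and the Topics

Let $a=\mathbb E\theta^m$ and $R=\mathbb E\,\theta^m\theta^{m\top}$.

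**Condition 1 (Conditioning).** For $\lambda,\gamma\in(0,1]$, the model is *$(\lambda,\gamma)$-conditioned* if $R\succeq\lambda I$ and $\|\beta y\|_1\ge\gamma\|y\|$ for all $y\in\mathbb R^K$.

The prior is called $\gamma_a$-affine-independent in [1] if $\bar R=\operatorname{diag}(a)^{-1}R\operatorname{diag}(a)^{-1}$ satisfies $\|\bar Ru\|\ge\gamma_a\|u\|$ whenever $\mathbf 1^\top u=0$. Every model covered by (1) satisfies our conditions with polynomially related parameters.

**Proposition 1.** *Let $\beta$ be separable, let $\eta=\min_w(\beta a)_w>0$, and let the prior be $\gamma_a$-affine-independent. Then $\beta$ is $(1,\eta)$-separable with leakage zero, and Condition 1 holds with*
$$\gamma=\eta,\qquad\lambda=\frac{a_{\min}^2\gamma_a}{\gamma_a+1+\sqrt K},\qquad a_{\min}=\min_ka_k.$$

In particular, for the second moment of an actual prior, affine independence is equivalent to full rank.

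### C. Geometric Implications

Suppose each token carried a label that is correlated with its hidden topic.

**Definition 2 (Labeled Stream).** A *$\kappa$-stream* is a sequence of iid copies of a pair $(z,w)$ generated as follows. First $(k,z)\in[K]\times\mathbb R^K$ is drawn from a law with $\|z\|\le1$ and $\sigma_{\min}(\mathbb E\,e_kz^\top)\ge\kappa$. Then $w$ is drawn from $\beta^k$. The topic $k$ is not observed.

Let $\alpha_k$ be the probability of topic $k$, let $b_k=\mathbb E[z\mid k]$, and let $B$ have rows $b_k^\top$. The mean label of any word lies in the simplex with vertices $b_1,\dots,b_K$, and novel words lie at the vertices. The vertices determine the topics, because

$$\mathbb E\big[\langle z,B^{-1}e_k\rangle\,e_w\big]=\alpha_k\beta^k.\tag{3}$$

We cannot afford to estimate the mean label of a rare word. Instead we work with the largest projection of the simplex and with a signed word distribution:
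$$h(c)=\max_k\langle b_k,c\rangle,\qquad\nu(t,c)=\tfrac14\,\mathbb E\big[(t-\langle z,c\rangle)\,e_w\big].$$

**Lemma 1 (Projections are Nonnegativity Thresholds).** *In a $\kappa$-stream, $\alpha_k\ge\kappa$, $\|b_k\|\le1$ and $\sigma_{\min}(B)\ge\kappa$. Let $\beta$ be as in Definition 1, let $p=\beta\alpha$, and let $\|c\|\le2$ and $|t|\le2$.*

1. *If $t\ge h(c)$, then $\nu(t,c)\ge0$.*
2. *If $t\le h(c)-r$ and $\xi\le\kappa r/8$, then $\nu_w(t,c)\le-\frac{\kappa r}8\max(p_w,\eta)$ for at least $s$ words $w$.*

## IV. Topic Geometry with Few Samples: Document Labels, a One-Sided Test, and Random Projections

### A. From Documents to a Labeled Stream

Long documents are labeled by the words they share with one another. Short documents are labeled through word co-occurrences. In both cases the labels need only a fixed correlation with the topics, so their cost does not depend on $\epsilon$. Shuffling the unused tokens then removes the dependence within documents.

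**Lemma 2 (Labeling).** *Assume Condition 1 and $N\ge2$. Put $\kappa=\lambda\gamma^2/(20K^2)$ and $\Gamma_0=(2K/\lambda\gamma)^C$ for a large enough $C$. If*
$$M\ge\Gamma_0\,(1+W/N^{3/2}+n/N),$$
*then one can compute in polynomial time $n$ pairs $(z,w)$ whose joint law is within total variation distance $0.05$ of a mixture of $\kappa$-streams. If $\sigma_{\min}(\beta)\ge\gamma$, the term $W/N^{3/2}$ can be omitted.*

### B. Testing Nonnegativity without Locating a Violation

The next lemma is the source of the sublinear bound. Its statistic is unbiased for a sum of Bessel functions $J_0(2\sqrt u)$, one for each word. This function is bounded by one for $u\ge0$ and grows exponentially in $\sqrt{|u|}$ for $u<0$.

**Lemma 3 (One-Sided Test).** *Let $(\sigma,w)$ be a random pair in $\{\pm1\}\times[W]$, and put $p=\mathbb E\,e_w$ and $\nu=\mathbb E\,\sigma e_w$. For $0<\zeta\le1$ there is a polynomial-time test, using $O(S(\zeta))$ iid copies of the pair, such that:*

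1. *if $\nu\ge0$, it accepts with probability at least $3/4$;*
2. *if $\nu_w\le-\zeta\max(p_w,\eta)$ for at least $s$ words, it rejects with probability at least $3/4$.*

Combining Lemmas 1 and 3 with a search over $t$ gives the largest projection.

**Lemma 4 (Estimating a Projection).** *Let $\|c\|\le2$, $0<\rho\le1$, $0<\delta\le1/2$ and $\xi\le\kappa\rho/24$. From $O(S(\kappa\rho)\log(1/\delta))$ terms of a $\kappa$-stream, one can compute $h(c)$ to within $\rho$ with probability $1-\delta$, in polynomial time.*

### C. Extreme Points via Random Projections

Near a random direction, $h$ is linear and its gradient is a vertex. Finite differences therefore recover a vertex without naming any word that lies there.

**Lemma 5 (Extreme Points).** *Let $\Delta=\kappa/(200K^4)$, $0<\epsilon_1\le\Delta/8$ and $\rho=\epsilon_1\Delta/(8\sqrt K)$. Run Step 2 of Algorithm 1 below. Outside an event of probability $0.01$, if all its estimates $\hat h$ have error at most $\rho$, then $\|\hat b_k-b_k\|\le\epsilon_1$ for all $k$, after relabeling.*

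## V. Algorithm and Analysis

Take $\kappa$ from Lemma 2, and take $\Delta,\rho$ from Lemma 5 with $\epsilon_1=\epsilon\kappa\Delta/12$. Each evaluation of $\hat h$ calls Lemma 4 on fresh terms of the stream, with failure probability $1/(100K(K+2))$.

**Algorithm 1.** *Input:* the corpus and $K,s,\eta,\lambda,\gamma,\epsilon$.

1. Construct labeled words by Lemma 2.
2. For $j=1,\dots,K$:
   - Draw a uniform unit vector $d$ orthogonal to $\hat b_1,\dots,\hat b_{j-1}$.
   - Replace $d$ by $-d$ if $\hat h(-d)>\hat h(d)$.
   - Set $\hat b_{j,i}=\frac4\Delta\big(\hat h(d+\frac\Delta4e_i)-\hat h(d)\big)$ for $i\in[K]$.
3. Let $\hat B$ have rows $\hat b_k^\top$. From $n_3=\lceil800K/\epsilon_1^2\rceil$ fresh pairs, compute
$$v^k=\frac1{n_3}\sum_i\langle z_i,\hat B^{-1}e_k\rangle\,e_{w_i}.$$
4. Return $\hat\beta^k=v^k/\mathbf 1^\top v^k$ for $k\in[K]$.

If a step is undefined, the run returns an arbitrary matrix. To reach confidence $1-\delta$, we repeat the algorithm on disjoint parts of the corpus and select one output (Appendix G).

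**Sufficient Corpus Size:**

**Theorem 2.** *There is an absolute constant $C$ such that the following holds with $\Gamma=(2K/\lambda\gamma)^C$. Let $N\ge2$ and $\epsilon,\delta\in(0,1/2]$. Let the model be $(\lambda,\gamma)$-conditioned, and let $\beta$ be $(s,\eta)$-separable with leakage at most $\epsilon/\Gamma$. If*
$$M\ge\Gamma M_*\log(1/\delta),$$
*then with probability at least $1-\delta$ the output satisfies $\max_k\|\hat\beta^k-\beta^k\|\le\epsilon$, up to a permutation of the topics. The running time is polynomial in $M,N,W$. Moreover:*

- *(a) If $\sigma_{\min}(\beta)\ge\gamma$, the term $W/N^{3/2}$ can be dropped from $M_*$.*
- *(b) If $W/(N\epsilon^2)$ is added to $M_*$ and $n_3$ is multiplied by $W$, the error bound holds in $\ell_1$.*

Together with Proposition 1, this implies the polynomial guarantee of [1, Theorem 1]. By part (a), even two-word documents can give a sublinear bound: $O(W/\log W)$ of them suffice when $s\asymp W$, $\eta\asymp1/W$ and the other parameters are fixed.

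**Necessary Corpus Size:** The converse holds for all estimators, whatever their running time.

**Theorem 3.** *For each $K\ge3$ there is $c>0$ with the following property. Let $N\ge2$ and*
$$W\ge1/c,\quad s\le cW,\quad\eta\le c/W,\quad\epsilon\le\tfrac1{24},\quad\lambda\le\tfrac1{9K},\quad\gamma\le\tfrac18.$$
*Suppose an estimator has element-wise error at most $\epsilon$, up to permutation, with probability at least $3/4$ on every $(\lambda,\gamma)$-conditioned model that is $(s,\eta)$-separable with leakage zero. Then $M\ge cM_*$. If it has this guarantee only on the models with $\sigma_{\min}(\beta)\ge\gamma$, then still $M\ge c(1+S(\epsilon)/N)$.*

Thus both the main bound of Theorem 2 and its refinement (a) are tight.

## VI. Conclusion and Discussion

Formula (2) separates two costs. The term $W/N^{3/2}$ pays for telling topics apart when the frequent words do not distinguish them. The term $S(\epsilon)/N$ pays for locating the extreme points. Neither requires detecting a novel word.

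**Limits of the result:** The bounds match for fixed $K,\lambda,\gamma,\delta$, and we have not optimized the polynomial $\Gamma$. For nearly collinear topics, where $\gamma$ can be as small as $\eta$, our bound remains polynomial but its exponent may exceed that of (1). The constants are large, and we report no experiments. The optimal dependence on $K$, $\lambda$ and $\gamma$ is not settled here.

## Appendix

### A. Proof of Proposition 1

A novel word $w$ of topic $k$ has $\beta_{wk}\ge(\beta a)_w\ge\eta$. Hence $\beta$ is $(1,\eta)$-separable and $\|\beta y\|_1\ge\eta\|y\|_1$.

Since $R\mathbf 1=a$, we have $\bar Ra=\mathbf 1$. Let $v$ be a unit eigenvector for the least eigenvalue $\mu$ of $\bar R$. Then $x=\mathbf 1^\top v=\mu a^\top v$ satisfies $|x|\le\mu$. The vector $u=v-xa$ has zero sum, and
$$\|u\|\ge1-\mu,\qquad\|\bar Ru\|=\|\mu v-x\mathbf 1\|\le\mu(1+\sqrt K).$$
So $\gamma_a(1-\mu)\le\mu(1+\sqrt K)$. Finally, $R\succeq a_{\min}^2\mu I$. ∎

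### B. Proof of Lemma 1

We have $\mathbb E\,e_kz^\top=\operatorname{diag}(\alpha)B$ and $\|b_k\|\le1$. Each row of this matrix has norm at least $\kappa$, so $\alpha_k\ge\kappa$. Since $\alpha_k\le1$, also $\sigma_{\min}(B)\ge\kappa$.

Next, $\nu=\beta y$ with $y_k=\alpha_k(t-\langle b_k,c\rangle)/4$ and $\|y\|_1\le1$. In case 1, $y\ge0$. In case 2, some $k$ has $y_k\le-\kappa r/4$. Each of the $s$ words supplied by Definition 1 for this topic satisfies
$$\nu_w\le\beta_{wk}(y_k+\xi)\le-\beta_{wk}\kappa r/8\quad\text{and}\quad\beta_{wk}\ge\max(p_w,\eta).\qquad∎$$

### C. Proof of Lemma 2

Write $\|A\|_\square=\max|u^\top Av|$, over vectors $u,v$ with entries in $[-1,1]$. The maximum is attained at sign vectors. We use two published results.

- **Alon and Naor [22].** For an absolute constant $c_0\in(0,1]$, a deterministic polynomial-time algorithm finds sign vectors with $u^\top Av\ge c_0\|A\|_\square$.
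- **Diaconis and Freedman [23, Theorem 4].** Let an urn hold $n'$ balls in at most $q$ colors. The color sequences of $n$ draws with and without replacement are within total variation distance $2qn/n'$.

**Proposition 2 (Pivoting).** *Let $A=Z^\top GZ$, where $Z\in\mathbb R^{K\times J}$ and $G\succeq gI$. Suppose $ZU_*=rI$ for some $U_*\in[-1,1]^{J\times K}$, with $g,r>0$. Given $g,r,K$ and a matrix $\hat A$ with*
$$\|\hat A-A\|_\square\le\frac{c_0gr^2}{16K^3},$$
*one can find $V\in\{\pm1\}^{J\times K}$ with $\sigma_{\min}(ZV)\ge r/(5K)$. The time is polynomial in $J$, $K$ and $\log(2+\|\hat A\|_\square/gr^2)$.*

*Proof.* Put $\tau=c_0gr^2/(4K)$, so that $\|\hat A-A\|_\square\le\tau/(4K^2)$. Maintain sign matrices $U,V$ with $j\le K$ columns each, starting from $j=0$. Let $P=U^\top\hat AV$. Each of the following moves at least doubles the potential $|\det P|/\tau^j$, which is initially $1$.

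*Append.* If $j<K$, apply the Alon–Naor algorithm to $E=\hat A-\hat AVP^{-1}U^\top\hat A$ and append the resulting $u,v$. This multiplies $\det P$ by $u^\top Ev$. Now
$$\sigma_{\min}(U_*^\top\hat AU_*)\ge gr^2-K\|\hat A-A\|_\square\ge gr^2/2,$$
and $\hat A-E$ has rank below $K$. Hence $\|U_*^\top EU_*\|\ge gr^2/2$. It follows that $\|E\|_\square\ge gr^2/(2K)$ and $u^\top Ev\ge2\tau$.

*Delete.* If $|(P^{-1})_{il}|>2/\tau$, delete column $i$ of $V$ and column $l$ of $U$. By Cramer's rule, this multiplies $|\det P|$ by $|(P^{-1})_{il}|$.

*Exchange.* If row $i$ of $P^{-1}U^\top\hat A$ has $\ell_1$ norm above $2$, replace column $i$ of $V$ by the sign vector of that row. This multiplies $|\det P|$ by that norm.

The potential never exceeds $(1+K\|\hat A\|_\square/\tau)^K$, which bounds the number of moves. When no move applies, we have $j=K$, and the entries of $P^{-1}$ are at most $2/\tau$ in absolute value.

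Let $P_0=U^\top AV$. In the operator norm induced by $\ell_\infty$, the matrix $P^{-1}(P_0-P)$ has norm at most $1/2$. So $P_0$ is invertible and $P_0^{-1}P$ has norm at most $2$. For $v\in[-1,1]^J$,
$$\|P^{-1}U^\top Av\|_\infty\le2+\frac{2K}\tau\|\hat A-A\|_\square\le\frac52.$$
Since $P_0=(U^\top Z^\top G)(ZV)$ is a product of square matrices, $(ZV)^{-1}Zv=P_0^{-1}U^\top Av$. This vector therefore has entries bounded by $5$. Taking $v$ to be the columns of $U_*$ gives $\|(ZV)^{-1}\|\le5K/r$. ∎

We now prove the lemma. Put the words of each document in uniformly random order, and call the last $\lceil N/2\rceil$ of them its *reserve*. Let $\kappa_0=\lambda\gamma^2/(10K)$ and $H=C_1K^3/(\lambda\gamma)^2$, where $C_1$ is a large constant.

We first assign vectors $u^m\in[-1,1]^K$ to $M'\ge M/2$ documents, without reading their reserves, so that with probability at least $0.98$,

$$T_0=\frac1{M'}\sum_m\theta^mu^{m\top}\quad\text{satisfies}\quad\sigma_{\min}(T_0)\ge\kappa_0.\tag{4}$$

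**Long documents ($N\ge H^2$).** The matrix $\hat R=M^{-1}\sum_m\theta^m\theta^{m\top}$ satisfies $\mathbb E\|\hat R-R\|_F^2\le1/M$. So $\hat R\succeq\frac\lambda2I$ with probability $0.99$. Condition on such weights, and put $Z=[\theta^1,\dots,\theta^M]/M$. The matrix $U_*$ with rows $\frac\lambda2\theta^{m\top}\hat R^{-1}$ has entries in $[-1,1]$, and $ZU_*=\frac\lambda2I$.

Let $N_1=\lfloor N/2\rfloor$ and $n_1=MN_1$. Let $X$ be the $W\times M$ count matrix of the first $N_1$ words of each document, with row sums $t_w$. Define
$$\hat A=\sum_{w:\,t_w>0}\frac{X_w^\top X_w-\operatorname{diag}(X_w)}{t_w}.$$
For sign vectors $u,v$, a word with $t$ tokens contributes to $u^\top\hat Av$ a sum of $t(t-1)$ signs, divided by $t$. Adding or removing one token thus changes $u^\top\hat Av$ by at most $3$. McDiarmid's inequality and a union bound over the $4^M$ sign pairs give $\|\hat A-\mathbb E\hat A\|_\square\le C\sqrt{Mn_1}$ with probability $0.99$.

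Let $A$ be the expectation of the same statistic when the document lengths are independent $\operatorname{Poi}(N_1)$ variables. The two experiments can be coupled to differ by at most $M\sqrt{N_1}$ tokens on average. Hence $\|\mathbb E\hat A-A\|_\square\le3\sqrt{Mn_1}$.

In the Poisson experiment, $t_w\sim\operatorname{Poi}(n_1p_w)$ with $p_w=\beta_wZ\mathbf 1$. Given $t_w$, the row $X_w$ is multinomial with probabilities $\beta_wZ/p_w$. (If $p_w=0$, then $\beta_w=0$, and we omit $w$.) Therefore $A=Z^\top GZ$, where
$$G=\sum_w\psi(n_1p_w)\frac{\beta_w^\top\beta_w}{p_w^2},\qquad\psi(x)=x-1+e^{-x}\ge\frac{x^2}{2+x}.$$
By the Cauchy–Schwarz inequality,
$$y^\top Gy\ge\sum_w\frac{n_1^2(\beta_wy)^2}{2+n_1p_w}\ge\frac{n_1^2\|\beta y\|_1^2}{2W+n_1}\ge g\|y\|^2,\qquad g=\frac{\gamma^2n_1^2}{2W+n_1}.$$
Consequently
$$\frac{\|\hat A-A\|_\square}{g\,(\lambda/2)^2}\le\frac{C}{\lambda^2\gamma^2}\left(\frac1{\sqrt N}+\frac W{MN^{3/2}}\right).$$
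Since $N\ge H^2$ and $M\ge HW/N^{3/2}$, Proposition 2 applies when $C_1$ is large. Take $u^m$ to be row $m$ of $V$. Then $T_0=ZV$, and (4) holds.

**Short documents ($N<H^2$).** Here $\Gamma_0\ge H^5$ implies $M\ge H^2W$. Let $\hat A$ be the average of $e_{w_1}e_{w_2}^\top$ over $\lfloor M/2\rfloor$ documents, where $w_1,w_2$ are a document's first two words. Its mean is $A=\beta R\beta^\top$. Hoeffding's inequality and a union bound give $\|\hat A-A\|_\square\le C\sqrt{W/M}$ with probability $0.99$.

The set $\beta^\top[-1,1]^W$ has support function $\|\beta y\|_1$, so it contains the ball of radius $\gamma$. Proposition 2, with $Z=\beta^\top$, $g=\lambda$ and $r=\gamma$, thus gives $V$ with $\sigma_{\min}(R\beta^\top V)\ge2\kappa_0$.

For each remaining document, let $u^m$ be the row of $V$ indexed by its first word. Given $V$, the matrix $T_0$ has mean $R\beta^\top V$ and mean squared Frobenius deviation at most $K/M'$. Markov's inequality gives (4).

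**The case $\sigma_{\min}(\beta)\ge\gamma$, for any $N$.** Form the same word-pair matrix $\hat A$. We have $\sigma_{\min}(A)\ge\lambda\gamma^2$ and $\mathbb E\|\hat A-A\|_F^2\le1/\lfloor M/2\rfloor$. So $M\ge\Gamma_0$ gives $\|\hat A-A\|\le\lambda\gamma^2/4$ with probability $0.99$.

Let $V$ hold the top $K$ right singular vectors of $\hat A$. Then $\sigma_{\min}(AV)\ge\lambda\gamma^2/2$. Since $\|\beta\|\le\sqrt K$, we obtain $\sigma_{\min}(R\beta^\top V)\ge2\kappa_0$. Label the remaining documents as in the preceding case.

**Shuffling.** Condition on weights and vectors $u^m$ satisfying (4). The labeled documents have $n_2\ge MN/4$ reserve tokens. Each such token is generated by drawing a topic $k\sim\theta^m$ and then a word from $\beta^k$. Independently give it the label $z=\pm e_j$, where $j$ is uniform in $[K]$ and the sign has mean $u_j^m$.

The average $T$ of $e_kz^\top$ over these tokens satisfies $\mathbb E\|T-T_0/K\|_F^2\le1/n_2$. Hence $\sigma_{\min}(T)\ge\kappa_0/(2K)=\kappa$ with probability $0.99$.

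Now condition on all the pairs $(k,z)$, and regard them as colors. There are at most $2K^2$ colors. Output $n$ tokens drawn without replacement. Given their colors, their words are independent draws from the corresponding topics. Drawing the colors with replacement would therefore give a $\kappa$-stream. By the Diaconis–Freedman bound, the two laws differ by at most $4K^2n/n_2\le0.01$. The exceptional probabilities sum to less than $0.05$. ∎

### D. Proof of Lemma 3

We may assume that $W$ exceeds a large absolute constant. Indeed, padding a smaller vocabulary with unused words changes $L$ and $\ell$ by bounded factors. Put
$$n=\lceil CS(\zeta)\rceil,\quad\Lambda=\max(n\eta,L),\quad\omega=10^{-4}\sqrt{L^3/\Lambda},\quad t=10\sqrt{\Lambda L}.$$

**Thinning.** Take $n$ samples, with word counts $Z_w$, and set $q_w=\Lambda/\max(\Lambda,Z_w)$. By Chernoff's bounds, with probability $1-2/W$ the following hold for all $w$:

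- $Z_w\le6\max(np_w,\Lambda)$;
- $Z_w\ge np_w/2$ whenever $np_w\ge16\Lambda$.

Condition on such counts. Then

$$nq_wp_w\le16\Lambda,\qquad nq_w\max(p_w,\eta)\ge n\eta/6.\tag{5}$$

For the second inequality, note that $q_w\ge1/6$ if $np_w\le\Lambda$, and that $nq_wp_w\ge\Lambda/6$ otherwise.

Take $\operatorname{Poi}(n)$ further samples, and retain each occurrence of $w$ with probability $q_w$. Aborting if more than $2n$ samples are requested changes the error probability by at most $1/n$. Let $X_w,Y_w$ count the retained occurrences with signs $+$ and $-$. These are independent Poisson variables, with
$$d_w:=\mathbb E(X_w-Y_w)=nq_w\nu_w,\qquad v_w:=\mathbb E(X_w+Y_w)\le16\Lambda.$$

**The statistic.** Drop the subscript $w$ for now. Expand $g(x)=(1+x)^X(1-x)^Y=\sum_jg_jx^j$, and define
$$\phi=\sum_j\frac{(-\omega)^j}{j!}g_j,\qquad\Phi_i(u)=\sum_{j\ge0}\frac{(-u)^j}{j!\,(j+i)!}.$$
The first sum has at most $X+Y+1$ terms. The Poisson generating function gives
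$$\mathbb Eg(x)=e^{dx},\qquad\mathbb E\,g(x)g(y)=e^{d(x+y)+vxy}.$$
Comparing coefficients, we obtain

$$\mathbb E\phi=\Phi_0(\omega d),\qquad\mathbb E\phi^2=\sum_{i\ge0}\frac{(v\omega^2)^i}{i!}\Phi_i(\omega d)^2.\tag{6}$$

The interchanges are valid because $\sum_j|g_j|x^j\le(1+x)^{X+Y}$ has finite moments for every $x\ge0$.

For $u>0$ we have $\Phi_i(u)=u^{-i/2}J_i(2\sqrt u)$. The Bessel inequality $|J_i(x)|\le(x/2)^i/i!$ for $x\ge0$ [24, Eq. 10.14.4] gives $|\Phi_i(u)|\le1/i!$ for $u\ge0$. For $u<0$, termwise comparison gives
$$0\le\Phi_i(u)\le e^{2\sqrt{|u|}}/i!,\qquad\Phi_0(u)\ge\cosh\sqrt{|u|}.$$
Also $\sum_ix^i/i!^3\le\exp(3x^{1/3})$. So whenever $d\ge-2t$, (6) yields

$$\mathbb E\phi^2\le\exp\!\big(4\sqrt{2t\omega}+3(16\Lambda\omega^2)^{1/3}\big)\le\sqrt W.\tag{7}$$

**The test.** Reject if $\max_w(Y_w-X_w)\ge t$ or $\sum_w\phi_w>2W$.

Bernstein's inequality gives
$$\Pr(|X_w-Y_w-d_w|\ge t)\le2\exp\!\Big(-\frac{t^2}{32\Lambda+2t/3}\Big)\le2W^{-2}.$$
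Thus, with probability $1-2/W$, the first rejection condition holds if some $d_w<-2t$ and fails if all $d_w\ge0$.

It remains to consider the sum when all $d_w\ge-2t$. By (7) and Chebyshev's inequality, it is within $W$ of its mean with probability $1-W^{-1/2}$. In case 1 the mean is at most $W$, so the test accepts. In case 2, by (5), there are $s$ words with
$$-\omega d_w\ge\frac{\omega\zeta n\eta}6=\frac{10^{-4}\zeta}6\min\big(n\eta L,\sqrt{n\eta L^3}\big)\ge9\ell^2,$$
where the last step uses the definition of $S$. Each of them contributes at least $e^{3\ell}/2\ge10W/s$ to the mean. Every other word contributes at least $-1$. The mean is therefore at least $9W$, and the test rejects. ∎

### E. Proof of Lemma 4

Given $t\in[-2,2]$, attach to each pair $(z,w)$ a random sign with mean $(t-\langle z,c\rangle)/4$. The resulting signed distribution is $\nu(t,c)$.

Maintain an interval $[x,x+3r]$ containing $h(c)$, starting from $[-2,2]$. Apply Lemma 3 with $t=x+r$ and $\zeta=\kappa r/8$. Keep $[x,x+2r]$ on acceptance and $[x+r,x+3r]$ on rejection. Stop when the length is at most $\rho$. Every test has $r>\rho/3$, so Lemma 1 applies, and $h(c)$ stays in the interval unless a test errs.

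In the $j$-th step from the end, $r\ge(3/2)^{j-1}\rho/3$. A majority of $O(j+\log(1/\delta))$ repetitions reduces the error probability of that step to $\delta2^{-j}$. For $y\ge1$, definition (2) gives

$$S(y\zeta)\le S(\zeta)/y,\qquad S(\zeta/y)\le y^2S(\zeta).\tag{8}$$

The total number of samples is therefore at most
$$C\,S(\kappa\rho)\sum_{j\ge1}(2/3)^j\big(j+\log(1/\delta)\big)=O\big(S(\kappa\rho)\log(1/\delta)\big).\qquad∎$$

### F. Proof of Lemma 5

Suppose that $\|\hat b_i-b_i\|\le\epsilon_1$ for $i<j$, after relabeling. Replacing these rows of $B$ by their estimates leaves its least singular value at least $\kappa-\sqrt K\epsilon_1\ge\kappa/2$. Hence, for distinct $l,l'\ge j$, the vectors $b_l$ and $b_l-b_{l'}$ are at distance at least $\kappa/2$ from the span of $\hat b_1,\dots,\hat b_{j-1}$.

A uniform unit vector $d$ in a space of dimension at most $K$ satisfies $\Pr(|\langle d,v\rangle|<x\|v\|)\le x\sqrt K$ for each $v$ in that space. Apply this to at most $K^2$ vectors in each of $K$ rounds. Except with total probability $2K^{3.5}\Delta/\kappa\le0.01$, we get
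$$|\langle d,b_l\rangle|\ge\Delta,\qquad|\langle d,b_l-b_{l'}\rangle|\ge\Delta.$$
For $i<j$ we have $|\langle d,b_i\rangle|\le\epsilon_1\le\Delta/8$.

After the choice of sign, $h(d)\ge\Delta-2\rho\ge3\Delta/4$. The maximum is therefore attained at some $l\ge j$, and it exceeds every other projection by at least $\Delta/2$. Adding $\frac\Delta4e_i$ to $d$ moves each projection by at most $\Delta/4$, so
$$h(d+\tfrac\Delta4e_i)-h(d)=\tfrac\Delta4\,b_{l,i}.$$
It follows that $\|\hat b_j-b_l\|\le8\sqrt K\rho/\Delta=\epsilon_1$, which completes the induction. ∎

### G. Proof of Theorem 2

First run Steps 2–4 on a true $\kappa$-stream. For large $\Gamma$, the leakage is at most $\kappa\rho/24$. By Lemmas 4 and 5, with probability $0.98$ we have $\|\hat b_k-b_k\|\le\epsilon_1$ for all $k$. Then $c^k=\hat B^{-1}e_k$ satisfies
$$\|c^k\|\le2/\kappa,\qquad\big|\langle b_l,c^k\rangle-\mathbb 1\{l=k\}\big|\le2\epsilon_1/\kappa.$$
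As in (3), $\mathbb Ev^k=\sum_l\alpha_l\langle b_l,c^k\rangle\beta^l$. This is within $2\epsilon_1/\kappa$ of $\alpha_k\beta^k$ in $\ell_1$.

Both $\mathbb E\|v^k-\mathbb Ev^k\|^2$ and $\operatorname{Var}(\mathbf 1^\top v^k)$ are at most $4/(\kappa^2n_3)$. So with probability $0.99$, for all $k$,
$$\|v^k-\alpha_k\beta^k\|\le3\epsilon_1/\kappa,\qquad|\mathbf 1^\top v^k-\alpha_k|\le3\epsilon_1/\kappa.$$
Since $\alpha_k\ge\kappa$, we conclude that $\|\hat\beta^k-\beta^k\|\le12\epsilon_1/\kappa^2\le\epsilon$. If $n_3$ is multiplied by $W$, the same argument works in $\ell_1$, because $\|x\|_1\le\sqrt W\|x\|$.

The ratios $\epsilon/\epsilon_1$ and $\epsilon/(\kappa\rho)$ are polynomial in $K/\kappa$. Also $\epsilon^{-2}=O(S(\epsilon))$, since $\eta\le1/W$. By (8), the run uses at most $(2K/\kappa)^CS(\epsilon)$ terms of the stream, and a further $(2K/\kappa)^CW/\epsilon^2$ for part (b). Lemma 2 supplies these terms at a cost of $0.05$ in probability, and its last sentence gives part (a). One run thus succeeds with probability at least $0.9$.

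Finally, make $O(\log(1/\delta))$ runs with accuracy $\epsilon/3$ on disjoint sets of documents. Compare outputs in the pseudometric $\min_\pi\max_k\|x^k-y^{\pi(k)}\|$, using $\ell_1$ for part (b). It is computable by bipartite matching. Return an output that is within $2\epsilon/3$ of more than half of the outputs. With probability $1-\delta$, more than half of the runs succeed. Such an output then exists, and any such output has error at most $\epsilon$.

Every step takes time polynomial in $M,N,W$ and $\Gamma$, and $\Gamma=O(M)$. ∎

### H. Proof of Theorem 3

Since $M\ge1$, it suffices to rule out $M\le c'S(\epsilon)/N$ and $M\le c'W/N^{3/2}$ for a small $c'=c'(K)$. In each case we construct two random models, numbered $0$ and $1$, with three properties.

- (i) With probability at least $0.95$, each model lies in the stated class, and the second largest entry of $\beta_1$ is $0$ in model $0$ and exceeds $2\epsilon$ in model $1$.
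- (ii) Except with probability $0.02$, the corpus can be simulated from certain Poisson counts, by one rule for both models.
- (iii) The laws of these counts under the two models are within total variation distance $0.1$.

By (i) and (ii), a valid estimator gives a test between the two laws with both error probabilities at most $0.32$. This contradicts (iii).

Put $J=\lfloor W/(4K)\rfloor$. An *isolated topic* uses $J+1$ words that no other topic uses. One has probability $1/2$, and the others have probability $1/(2J)$ each. Both constructions use at most $W$ words, and any remaining words have probability zero. We first need a pair of laws with matching moments.

**Proposition 3.** *Let $D=\lceil2\log_2W\rceil$ and $t_*=34D^2/\ell^2$. There are laws $\mu_0$ on $[1,t_*]$ and $\mu_1$ on $\{0\}\cup[1,t_*]$ that have the same first $D$ moments and mean at most $3$, with $\mu_1(\{0\})\ge\frac12e^{-\ell/2}$.*

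*Proof.* Let $t_0,\dots,t_D$ be the extremal points of the Chebyshev polynomial $T_D$, transported to $[2,2+32D^2/\ell^2]$. This interval lies in $[2,t_*]$ because $\ell\le D$. Let $x_j$ be the Lagrange weights for evaluation at $0$. They alternate in sign, so
$$1\le\Sigma:=\sum_j|x_j|=T_D\!\Big(1+\frac{\ell^2}{8D^2}\Big)\le e^{\ell/2}.$$
With $\delta_t$ denoting a point mass, define
$$\tau=\delta_0-\delta_1+\sum_j\frac{x_j}{t_j-1}(\delta_{t_j}-\delta_1).$$
Interpolating $(f(t)-f(1))/(t-1)$ shows that $\tau$ annihilates every polynomial $f$ of degree at most $D$. Its positive and negative parts $\tau_\pm$ have equal mass, at most $2\Sigma$. Also $\int t\,d|\tau|\le1+3\Sigma\le4\Sigma$.

Obtain $\mu_1$ from $\tau_+/(2\Sigma)$, and $\mu_0$ from $\tau_-/(2\Sigma)$, by placing the missing mass at $1$. ∎

**The term $S(\epsilon)/N$.**

*Models.* Let $u=6\epsilon\le1/4$. In model $j\in\{0,1\}$, draw $t_1,\dots,t_J$ iid from $\mu_j$, and set $t_{J+1}=\dots=t_{2J}=1$. Let $Q$ be the two-column matrix with first rows $(1,0)$ and $(0,1)$, followed by the rows
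$$3\eta\,\big(1,\ u(t_i-1)\big),\qquad3\eta\,\big(u(t_i-1),\ 1\big),\qquad i\le2J.$$
Its columns $Q^1,Q^2$ have the same sum $F\ge1$, and $\mathbb E(F-1)\le12\eta J$. So $F\le2$ with probability $0.99$ when $c$ is small. The first two topics are the columns of
$$\frac QF\quad\text{in model }0,\qquad\frac{Q}{F(1+u)}\begin{pmatrix}1&u\\u&1\end{pmatrix}\quad\text{in model }1.$$
Both matrices are column-stochastic. The other $K-2$ topics are isolated.

A document has one of $K$ equally likely word distributions: an isolated topic, or one of
$$P_1=\frac{2Q^1+Q^2}{3F},\qquad P_2=\frac{Q^1+2Q^2}{3F}.$$
The latter two give weights $(1\pm\vartheta)/2$ to the first two topics. Here $\vartheta=1/3$ in model $0$, and $\vartheta=\frac{1+u}{3(1-u)}\in[\frac13,\frac59]$ in model $1$. Hence $R\succeq I/(9K)$.

*Property (i).* Assume $F\le2$. The first two rows, together with the frequent words of the isolated topics, give $\sigma_{\min}(\beta)\ge0.3$. In model $0$, the rows with $i>J$ supply $J$ novel words of probability at least $\eta$ for each of the first two topics.

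In model $1$, each $t_i=0$ supplies both topics with a novel word of probability $3\eta(1-u)/F\ge\eta$. The number of zeros is binomial with mean at least $\frac J2\sqrt{s/(eW)}$, which exceeds $\max(2s,400)$ for small $c$. It is therefore at least $s$ with probability $0.99$.

The second largest entry of $\beta_1$ is $0$ in model $0$. In model $1$ it is $u/(F(1+u))\ge2.4\epsilon$.

*Property (ii).* Let $n=100MN$. Reveal independent Poisson counts with mean vectors $3nFP_1$ and $3nFP_2$. With probability $0.99$, both totals are at least $MN$. Random orderings of the counts are then iid samples from $P_1$ and $P_2$, long enough to generate the corpus.

*Property (iii).* Put $x=3\eta n$. The variable $t_i$ affects four counts. Two have mean $x(2-u+ut_i)$, and two have mean $x(1-2u+2ut_i)$. They can be generated from a single $\operatorname{Poi}(x+6xut_i)$ variable: split it in proportions $\frac16,\frac16,\frac13,\frac13$, and add independent Poisson variables whose means do not depend on $t_i$.

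Let $f_0,f_1$ be the laws of this single variable in the two models. Put $\Lambda=6xut_*$ and $y=x+\Lambda$. The Poisson mass functions $\pi_v$ satisfy
$$\sum_k\frac{\pi_v(k)\pi_{v'}(k)}{\pi_y(k)}=e^{(v-y)(v'-y)/y}.$$
All the means lie in $[y-\Lambda,y]$. Expanding the exponential and cancelling the first $D$ moments gives
$$\|f_0-f_1\|_1^2\le\sum_k\frac{(f_0(k)-f_1(k))^2}{\pi_y(k)}\le\sum_{j>D}\frac{(\Lambda^2/y)^j}{j!}.$$
Moreover,
$$\frac{\Lambda^2}y\le\min\Big(\Lambda,\frac{\Lambda^2}x\Big)\le Cx\min\Big(\frac{\epsilon L^2}{\ell^2},\frac{\epsilon^2L^4}{\ell^4}\Big)\le\frac{CLMN}{S(\epsilon)}.$$
If $MN\le c'S(\epsilon)$, this is at most $D/(4e)$, and so $\|f_0-f_1\|_1\le2^{-D}\le W^{-2}$. Summing over the $J$ independent indices proves (iii).

These models have $\sigma_{\min}(\beta)\ge\gamma$, so the last sentence of the theorem is also proved.

**The term $W/N^{3/2}$.**

*Models.* Let $M_0=100M$ and $x=4NM_0/J$. If $M\le c'W/N^{3/2}$, then $x\le1/4$.

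A *block* consists of a marker word of weight $1$ and $J$ pairs of words. Each pair is independently a *mask* with probability $x$, and otherwise a *signal*. Both words of a mask have weight $1/(2xJ)$. There are two kinds of block.

- An *unsplit* block carries one topic, in which both words of each signal have weight $1/(2J)$.
- A *split* block carries two topics, which agree on the marker and the masks. The two words of each signal are assigned at random, one to each topic. Each has weight $1/J$ in its own topic and $0$ in the other.

Each topic is obtained by dividing by its total weight $F$, which is the same for both topics of a split block.

Use two independent blocks on disjoint vocabularies, together with $K-3$ isolated topics. Word $1$ is the marker of the first block. In model $0$ only the second block is split, and in model $1$ only the first is. A document chooses uniformly among the two blocks and the isolated topics. Within a split block it then chooses one topic uniformly. Thus $R\succeq I/(2K)$.

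*Property (i).* Since $xJ\ge800$, with probability $0.99$ each block has at most $2xJ$ masks. Then $F\le4$, and each block has at least $J/2$ signals. Every topic has at least $J/2$ novel words of probability at least $1/(8J)$. Its novel words have total probability at least $1/8$, so $\|\beta y\|_1\ge\|y\|/8$. The second largest entry of $\beta_1$ is $0$ in model $0$ and at least $1/4$ in model $1$.

*Property (ii).* For each block, reveal $M_0$ documents with iid topics, in which the count of each word is Poisson with mean $4N$ times its weight. The length of such a document is independent of its topic, and it is at least $N$ with probability at least $7/9$. With probability $0.98$, both blocks supply $M$ documents that long. Subsampling $N$ words from each simulates the corpus.

*Property (iii).* It suffices to show that the counts of a split block and of an unsplit block are within total variation distance $0.05$.

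In both, the total count $t$ of a pair is $\operatorname{Poi}(x)$ for a signal and $\operatorname{Poi}(1)$ for a mask. Let $f(t)$ be its law, and let $q_t$ be the posterior probability of a signal. Then
$$f(t)q_t^2\le\frac{(x^t/t!)^2}{xe^{-1}/t!}=\frac{e\,x^{2t-1}}{t!}.$$

Describe the tokens of a pair by their documents $m_1,\dots,m_t$ and by signs $\sigma_1,\dots,\sigma_t$ that indicate the word. In an unsplit block, all of these are independent and uniform given $t$. Encode the topics of the documents in a split block by $g\in\{\pm1\}^{M_0}$. Given $g$, the pairs are independent, and the likelihood ratio of one pair is
$$1+q_t(\varphi_g-1),\qquad\varphi_g=\frac12\sum_{\varsigma=\pm1}\prod_{j\le t}(1+\varsigma\sigma_jg_{m_j}).$$

Let $g'$ be an independent copy of $g$, and put $r=\langle g,g'\rangle/M_0$. Under the unsplit law, $\mathbb E[\varphi_g\mid t]=1$ and
$$\mathbb E[\varphi_g\varphi_{g'}\mid t]=\frac{(1+r)^t+(1-r)^t}2\le1+2^tr^2\,\mathbb 1\{t\ge2\}.$$
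The expected product of the two likelihood ratios for one pair is therefore at most
$$1+r^2\sum_{t\ge2}\frac{2^te\,x^{2t-1}}{t!}\le1+11x^3r^2.$$
Since $r$ is an average of $M_0$ independent signs, the $\chi^2$ divergence between the two block laws satisfies
$$1+\chi^2\le\mathbb E\,e^{11Jx^3r^2}\le\big(1-22Jx^3/M_0\big)^{-1/2},$$
provided the last bracket is positive. Finally, $Jx^3/M_0=64M_0^2N^3/J^2$. This is as small as we wish when $M\le c'W/N^{3/2}$ and $c'$ is small, which proves (iii). ∎
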